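# The Width Needed to Minimize the 1-path-norm of Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many neurons a shallow network needs to fit a target matrix of rank $r$ at its minimal 1-path-norm. For a small fixed relative error, and uniformly in the numbers of inputs and outputs, the answer is $\exp(\Theta(r))$ for general targets and $\exp(\Theta(\sqrt r))$ for nonnegative ones. In the second case the 1-path-norm of the constructed network equals its Lipschitz constant. The main result is the upper bound: every nonnegative real matrix of rank $r$ is close in $\ell_1$ to a matrix of nonnegative rank $\exp(O(\sqrt r))$. This extends, in approximate form, the square-root bound known for Boolean matrices, and for real matrices the square root is optimal.

## 1. Introduction

Latorre et al. (2020) showed that the 1-path-norm of a shallow network bounds its $(\ell_\infty,\ell_1)$-Lipschitz constant, and gave an efficient proximal mapping for it. Their method trains a network of fixed width.

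The 1-path-norm, however, depends on how a function is represented. When several outputs share few neurons, paths of opposite signs may have to cancel, and the regularizer charges for all of them. Adding neurons can remove these cancellations. This effect is absent for the factorization penalty $\sum_i\|v_i\|_2\|w_i\|_2$ behind weight decay, where the singular value decomposition of a rank-$r$ matrix is optimal and has $r$ terms.

This raises a question: *if the targets are produced by $r$ neurons, how many neurons are needed to fit them with the smallest possible 1-path-norm?* We answer it for one-hot inputs, a setting that also covers linear targets. Our contributions are as follows.

**Nonnegative targets.** Width $\exp(O(\sqrt r))$ suffices for any fixed accuracy (Theorem 1). The only earlier dimension-free bound that we know for real matrices is the covering bound $\exp(O(r))$.

**Lower bounds.** Width $\exp(\Omega(\sqrt r))$ is necessary for nonnegative targets, and $\exp(\Omega(r))$ for signed ones. Both bounds persist, at sufficiently small error, when the 1-path-norm may exceed the optimum by any constant factor (Theorem 2).

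**Exact fits.** Nonnegative targets can be fitted with no error and nearly minimal 1-path-norm at width $\exp(O(r^{2/3}\log r))$ (Corollary 2). We do not know whether this exponent is sharp.

## 2. Problem Setup

We consider networks $h_{V,W}(x)=V^T\sigma(Wx)$ with $V\in\mathbb R^{n\times p}$ and $W\in\mathbb R^{n\times m}$, whose rows are denoted by $v_i$ and $w_i$. The activation $\sigma$ is 1-Lipschitz and satisfies $\sigma(t)=t$ for $t\ge0$. Examples are ELU, ReLU and the identity. The 1-path-norm is
$$P(V,W)=\sum_{i=1}^n\|v_i\|_1\|w_i\|_1 .$$

The inputs are the standard basis vectors $e_1,\dots,e_m$, and the targets are the columns of a nonzero matrix $M\in\mathbb R^{p\times m}$. Targets produced by $r$ neurons have rank at most $r$. We write $\|M\|_1$ for the sum of the absolute values of the entries.

The outputs of the network form the matrix $\hat M=\sum_i v_i\sigma(w_i)^T$. Since $|\sigma(t)|\le|t|$,
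$$\|\hat M\|_1\le\sum_i\|v_i\|_1\|\sigma(w_i)\|_1\le P(V,W).\tag{1}$$
Every exact fit therefore has $P\ge\|M\|_1$, and one neuron per input attains equality. We seek widths that do not depend on $m$ or $p$.

**Definition 1.** A network is a *$(T,\varepsilon)$-fit* of $M$ if $P(V,W)\le T\|M\|_1$ and $\|M-\hat M\|_1\le\varepsilon\|M\|_1$.

**Theorem 1 (Nonnegative targets).** *There is an absolute constant $C$ such that, for $0<\varepsilon<1$, every nonnegative matrix $M$ of rank at most $r$ has a $(1,\varepsilon)$-fit with $V,W\ge0$, $P(V,W)=\|M\|_1$, and width at most*
$$\exp\left(C\,\frac{\sqrt r}{\varepsilon}\log\frac2\varepsilon\right).$$

**Theorem 2 (Lower bounds).** *Let $T\ge1$ and let $r$ be a positive integer.*

1. *For $\varepsilon=e^{-3T}/3$, some nonnegative matrix of rank at most $r$ has no $(T,\varepsilon)$-fit of width below $\varepsilon\exp(\sqrt r/(12T))$.*
2. *For $\varepsilon=e^{-8T^2}/3$, some matrix of rank $r$ has no $(T,\varepsilon)$-fit of width below $\varepsilon\exp(r/(32T^2))$.*

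Theorem 1 is proved in Sections 3 and 4, and Theorem 2 in Appendix A.

**Remark 1.** If $W\ge0$, then $h_{V,W}(x)=\hat Mx$ on the whole nonnegative orthant. If also $V\ge0$, then $\|h_{V,W}(\mathbf 1)-h_{V,W}(0)\|_1=P(V,W)$. The Lipschitz bound of Latorre et al. is thus an equality for the networks of Theorem 1.

**Remark 2.** In probabilistic terms, Theorem 1 approximates every joint distribution of rank $r$, in total variation, by a mixture of $\exp(O_\varepsilon(\sqrt r))$ product distributions.

## 3. The Cell Decomposition

We will write $M$ as a sum of nonnegative matrices of rank at most $r$, most of which need few neurons. Fix $0<\delta<1$ and put
$$R=10\sqrt r/\delta .$$
From now on, $x$ indexes rows and $y$ indexes columns.

Remove the zero rows and columns of $M\ge0$, and scale it so that $\|M\|_1=1$. Let $\mu^*$ and $\nu^*$ be its row and column sums, and define
$$K(x,y)=\frac{M(x,y)}{\mu^*(x)\nu^*(y)} .$$
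A probability vector in an argument of $K$ denotes averaging over that argument.

A *cell* is a pair $(\mu,\nu)$ of probability vectors on the rows and columns. Its *mean* is $\kappa=K(\mu,\nu)$, and its *centered kernel* is
$$K^\circ(x,y)=K(x,y)-K(x,\nu)-K(\mu,y)+\kappa .$$
As an operator from $L_2(\nu)$ to $L_2(\mu)$, this kernel has rank at most $r$. Let $s_1\ge\dots\ge s_r\ge0$ be its singular values and $\gamma=\sum_js_j$ its nuclear norm. Note that $s_1$ is the maximum of $\mathbb E_{\mu\otimes\nu}[f(x)K(x,y)g(y)]$ over $f,g$ with mean zero and variance at most one.

For the initial cell $(\mu^*,\nu^*)$, this expectation is $\sum_{x,y}M(x,y)f(x)g(y)$, which is at most one by Cauchy–Schwarz. Hence
$$\kappa(\mu^*,\nu^*)=1,\qquad\gamma(\mu^*,\nu^*)\le r.\tag{2}$$

For a cell with $\kappa>0$, define
$$\bar\gamma=\frac\gamma\kappa,\qquad H(\theta)=\sum_j\Big(\frac{s_j}{\kappa}-4\theta\Big)_+,\qquad Q=\int_0^1H(\theta)\,d\theta .$$
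If $\kappa=0$, then $K$ vanishes on the cell and we set $\bar\gamma=Q=0$. A cell is *flat* if $Q\le\delta^2$.

**Lemma 1 (Flat and non-flat cells).**

1. *On a flat cell there is a sum $\hat K$ of at most $1/\delta+2$ nonnegative rank-one matrices with $\mathbb E_{\mu\otimes\nu}|K-\hat K|\le4\delta\kappa$.*
2. *A non-flat cell satisfies*
$$Q\ge\frac{\bar\gamma^2}{8r+2\bar\gamma}\qquad\text{and}\qquad\int_{1/R}^1H(\theta)\,d\theta\ge\frac Q2 .$$

*Proof.* The case $\kappa=0$ is trivial, so scale $K$ to have $\kappa=1$. The integral $\int_0^1(s-4\theta)_+d\theta$ equals $s^2/8$ for $s\le4$, and $s-2$ for $s\ge4$.

On a flat cell, all $s_j$ are therefore at most $4$, and $\mathbb E(K^\circ)^2=\sum_js_j^2=8Q\le8\delta^2$. Put $u(x)=K(x,\nu)$ and $u'(y)=K(\mu,y)$. Since $K\ge0$,
$$|K-(u+u'-1)_+|\le|K^\circ| .$$
Since $u'\ge0$,
$$(u+u'-1)_+=(u-1)_++(\min(u,1)+u'-1)_+ .$$
Obtain $\hat K$ by rounding $\min(u,1)$ down to a multiple of $\delta$ on the right-hand side. The first term has rank at most one. The second is a sum of nonnegative rank-one matrices, one for each rounded value. The error is at most $\sqrt8\,\delta+\delta\le4\delta$.

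For the second part, the integral above is always at least $s^2/(8+2s)$. Summing over $j$ and applying Cauchy–Schwarz gives the first inequality. Together with $Q>\delta^2$, it implies
$$\bar\gamma\le2Q+\sqrt{8rQ}\le RQ/2 .$$
Thus $\int_0^{1/R}H\le\bar\gamma/R\le Q/2$. ∎

## 4. Splitting a Cell

We show that a non-flat cell can be split so that its nuclear norm decreases in proportion to the entropy of the split. The first step finds a single subcell with small $s_1$. Like the sparsity bound of Latorre et al., it comes from the second-order optimality conditions for a bilinear term plus two convex terms.

**Lemma 2 (Spectral bound).** *Suppose that $K\ge0$ and $K(\mu_0,\nu_0)\le4$. There is a nonincreasing function $\ell$ on $(0,1]$ with*
$$4\le\ell(\theta)\le12/\theta,\qquad\int_0^1\ell(\theta)\,d\theta\le12,$$
*such that for every $\theta\in(0,1]$ some cell $(\mu',\nu')$ satisfies*
$$\mu'\le\tfrac12e^{\ell(\theta)}\mu_0,\qquad\nu'\le\tfrac12e^{\ell(\theta)}\nu_0,\qquad s_1(\mu',\nu')\le2\theta .$$

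*Proof.* Consider
$$J(\theta)=\min_{\mu,\nu}\;K(\mu,\nu)+\theta\big[\mathrm{KL}(\mu\|\mu_0)+\mathrm{KL}(\nu\|\nu_0)\big].$$
Choose a minimizer $(\mu_\theta,\nu_\theta)$, and let $D(\theta)$ be the value of the bracket there. Nonnegativity of $K$ gives $0\le\theta D(\theta)\le J(\theta)\le4$. As a minimum of affine functions, $J$ is concave, and $D(\theta)$ is a supergradient at $\theta$. So $D$ is nonincreasing and $\int_0^1D\le4$. Set $\ell=2D+4$.

Let $f,g$ have mean zero and variance at most one under $\mu_\theta,\nu_\theta$. Along the curve $((1+tf)\mu_\theta,(1-tg)\nu_\theta)$, the second derivative of the objective at $t=0$ is
$$-2\,\mathbb E[fKg]+\theta(\mathbb Ef^2+\mathbb Eg^2).$$
It is nonnegative, so $s_1(\mu_\theta,\nu_\theta)\le\theta$.

It remains to bound the densities. From $t\ln t\ge-1$ we get $\mathbb E_{\mu_\theta}(\ln(\mu_\theta/\mu_0))_+\le D(\theta)+1$. By Markov's inequality, the set where $\mu_\theta\le e^{2D(\theta)+2}\mu_0$ has $\mu_\theta$-measure at least $1/2$. Let $\mu'$ be $\mu_\theta$ conditioned on this set, and define $\nu'$ likewise. Then
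$$\mu'\le2\mu_\theta,\qquad\mu'\le2e^{2D(\theta)+2}\mu_0\le\tfrac12e^{\ell(\theta)}\mu_0 .$$
If $f$ has mean zero and variance at most one under $\mu'$, then $f\mu'/\mu_\theta$ has mean zero and variance at most two under $\mu_\theta$. The same holds for the columns, so $s_1(\mu',\nu')\le2\theta$. ∎

The complement of a subcell is not a cell, so Lemma 2 cannot simply be iterated. The next lemma shows that one of the two sides of the subcell already makes progress on its own.

**Lemma 3 (One-sided progress).** *Fix a cell $(\mu,\nu)$ with singular values $s_j$ and nuclear norm $\gamma$. One can assign numbers $d(\mu'),d(\nu')\ge0$ to all probability vectors $\mu'\ll\mu$ and $\nu'\ll\nu$ so that:*

1. *For any convex combination $\mu=\sum_i\alpha_i\mu_i$,*
$$\sum_i\alpha_i\gamma(\mu_i,\nu)\le\gamma-\tfrac12\sum_i\alpha_id(\mu_i),$$
*and symmetrically for $\nu$.*
2. *If $s_1(\mu',\nu')\le2\theta$, then $d(\mu')+d(\nu')\ge\frac13\sum_j(s_j-4\theta)_+$.*

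*Proof.* The singular value decomposition gives $K^\circ(x,y)=\langle a(x),b(y)\rangle$ on the cell, where $a(x),b(y)\in\mathbb R^r$ and
$$\operatorname{Cov}_\mu a=\operatorname{Cov}_\nu b=\Sigma=\operatorname{Diag}(s_1,\dots,s_r).$$
Put $A=\operatorname{Cov}_{\mu'}a$ and $B=\operatorname{Cov}_{\nu'}b$. The centered kernel of $(\mu',\nu')$ is $\langle a-\mathbb E_{\mu'}a,\,b-\mathbb E_{\nu'}b\rangle$, so it has the singular values of $A^{1/2}B^{1/2}$. In particular, $\gamma(\mu',\nu)$ is the nuclear norm of $A^{1/2}\Sigma^{1/2}$.

By polar decomposition, there is a square matrix $U$ with $UU^T=A$ and $\operatorname{tr}(U^T\Sigma^{1/2})=\gamma(\mu',\nu)$. Define $d(\mu')$ as the squared Bures distance
$$d(\mu')=\|U-\Sigma^{1/2}\|_F^2=\operatorname{tr}A+\gamma-2\gamma(\mu',\nu).$$
Define $U'$ and $d(\nu')$ from $B$ in the same way. The first claim follows by averaging this identity, because $\sum_i\alpha_i\operatorname{tr}\operatorname{Cov}_{\mu_i}a\le\operatorname{tr}\Sigma=\gamma$.

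For the second claim, write the $j$-th columns of $U$ and $U'$ as $\sqrt{s_j}e_j+\eta_j$ and $\sqrt{s_j}e_j+\eta'_j$. The operator norm of $U^TU'$ is $s_1(\mu',\nu')$. Therefore
$$
\begin{aligned}
2\theta\ge(U^TU')_{jj}&\ge s_j-\sqrt{s_j}\,(\|\eta_j\|_2+\|\eta'_j\|_2)-\|\eta_j\|_2\|\eta'_j\|_2\\
&\ge\tfrac12s_j-\tfrac32\big(\|\eta_j\|_2^2+\|\eta'_j\|_2^2\big).
\end{aligned}
$$
Hence $\|\eta_j\|_2^2+\|\eta'_j\|_2^2\ge\frac13(s_j-4\theta)_+$, and we sum over $j$. ∎

A *split* of $(\mu,\nu)$ is a finite family of cells $(\mu_i,\nu)$ with weights $\alpha_i$ such that $\mu=\sum_i\alpha_i\mu_i$, or the analogous family obtained by decomposing $\nu$. We write $\kappa_i$ and $\gamma_i$ for the parameters of the new cells. Note that $\sum_i\alpha_i\kappa_i=\kappa$.

**Lemma 4 (Sufficient decrease).** *Every non-flat cell has a split with weights in $[e^{-12R},3/4]$ such that*
$$\gamma-\sum_i\alpha_i\gamma_i\ \ge\ \frac Q{1440}\sum_i\alpha_i\kappa_i\ln\frac1{\alpha_i}.\tag{3}$$

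*Proof.* Both sides are homogeneous in $K$, so assume $\kappa=1$. Let $\tilde\mu$ be the restriction of $\mu$ to $\{x:K(x,\nu)\le4\}$, and let $\tilde\nu$ be the restriction of $\nu$ to $\{y:K(\mu,y)\le4\}$. Each has mass at least $3/4$. We remove pieces from these two measures until one of them has lost mass at least $1/4$.

Before each removal, both have mass at least $1/2$. Their normalizations satisfy $\mu_0\le2\tilde\mu\le2\mu$ and $\nu_0\le2\tilde\nu\le2\nu$. So $K(\mu_0,\nu_0)\le4$, and Lemma 2 applies. Since $\int_{1/R}^1H\ge Q/2$ and $\int_0^1\ell\le12$, there is a $\theta\in[1/R,1]$ with
$$H(\theta)\ge Q\,\ell(\theta)/24 .$$
Take the corresponding cell $(\mu',\nu')$. By Lemma 3, one of its sides, say $\mu'$, has
$$d(\mu')\ge H(\theta)/6\ge Q\,\ell(\theta)/144 .$$
Put $\alpha=e^{-\ell(\theta)}\in[e^{-12R},e^{-4}]$. Then $\alpha\mu'\le\mu_0/2\le\tilde\mu$, and we remove $\alpha\mu'$ from $\tilde\mu$. If the side is $\nu'$, we remove $\alpha\nu'$ from $\tilde\nu$ instead.

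The process stops after finitely many steps. By symmetry, suppose it stops because of $\tilde\mu$, and ignore the pieces taken from $\tilde\nu$. Write
$$\mu=\alpha_0\mu_{\mathrm{rest}}+\sum_{i\ge1}\alpha_i\mu_i,$$
where the sum lists the removed pieces. This is our split. We have $1/2\le\alpha_0\le3/4$, and $\kappa_i\le4$ for $i\ge1$.

Let $S=\sum_{i\ge1}\alpha_i\ln(1/\alpha_i)$, so that $S\ge4\cdot\frac14=1$. By Lemma 3, the left side of (3) is at least $QS/288$. Since $\alpha_0\kappa_0\le1$, the sum on the right side is at most $4S+\ln2\le5S$. ∎

Algorithm 1 applies these splits repeatedly.

> **Algorithm 1: One pass of the decomposition**
>
> **Input:** $M\ge0$ of rank at most $r$, with $\|M\|_1=1$.
>
> 1. Start with the cell $(\mu^*,\nu^*)$, with weight $1$.
> 2. While some non-flat cell has weight $\omega\ge e^{-2880R}$, replace it by the cells of Lemma 4, with weights $\omega\alpha_i$.
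> 3. For each cell $c=(\mu_c,\nu_c)$, of weight $\omega_c$, return $M_c(x,y)=\omega_c\,\mu_c(x)K(x,y)\nu_c(y)$.

**Proposition 1 (Decomposition).** *Algorithm 1 returns at most $e^{2892R}$ nonnegative matrices of rank at most $r$, whose sum is $M$. Those coming from non-flat cells have total $\ell_1$-norm at most $1/2$.*

*Proof.* Each split multiplies weights by at most $3/4$, so the algorithm terminates. The final weights sum to one and are at least $e^{-2892R}$, which bounds their number. Splits preserve the identity $\sum_c\omega_c\,\mu_c\otimes\nu_c=\mu^*\otimes\nu^*$, so $\sum_cM_c=M$. Each $M_c$ is a row and column scaling of $K$, and $\|M_c\|_1=\omega_c\kappa_c$.

Define the increasing concave function
$$\phi(t)=\int_0^t\min\Big\{\frac1{\delta^2},\frac{8r+2u}{u^2}\Big\}\,du .$$
By Lemma 1, every non-flat cell has $\phi'(\bar\gamma)Q\ge1$. Also,
$$\phi(r)\le\int_0^\infty\min\{\delta^{-2},10r/u^2\}\,du=2\sqrt{10r}/\delta\le R .$$
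Consider the potential
$$\Psi=\sum_c\omega_c\kappa_c\Big[\phi(\bar\gamma_c)+\frac1{1440}\ln\frac1{\omega_c}\Big].$$
By (2), initially $\Psi\le R$. At a split, concavity and (3) give
$$
\begin{aligned}
\sum_i\alpha_i\kappa_i\phi(\bar\gamma_i)&\le\kappa\phi(\bar\gamma)-\phi'(\bar\gamma)\Big(\gamma-\sum_i\alpha_i\gamma_i\Big)\\
&\le\kappa\phi(\bar\gamma)-\frac1{1440}\sum_i\alpha_i\kappa_i\ln\frac1{\alpha_i}.
\end{aligned}
$$
This decrease offsets the growth of the logarithmic term, so $\Psi$ never increases. At termination,
$$\sum_c\|M_c\|_1\ln(1/\omega_c)\le1440R .$$
Every remaining non-flat cell has $\ln(1/\omega_c)>2880R$, and the claim follows. ∎

**Proof of Theorem 1.** Assume $\|M\|_1=1$ and run Algorithm 1. Run it again on each matrix coming from a non-flat cell, after normalizing that matrix and defining its own kernel. Continue for $\lceil\log_2(1/\delta)\rceil$ passes. This writes $M=\sum_cM_c$ with at most
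$$N_\delta=\exp\big(2892R\,\lceil\log_2(1/\delta)\rceil\big)$$
terms, of which the non-flat ones have total norm at most $\delta$.

Set $\hat M_c=0$ for the non-flat terms. For the flat ones, obtain $\hat M_c$ by replacing $K$ with the $\hat K$ of Lemma 1. Each $\hat M_c$ is a sum of at most $1/\delta+2$ nonnegative rank-one matrices, and
$$\sum_c\|M_c-\hat M_c\|_1\le5\delta .\tag{4}$$
Take $\delta=\varepsilon/10$ and rescale $\sum_c\hat M_c$ to have norm one. The error is then at most $10\delta=\varepsilon$. Use one neuron for each nonnegative rank-one term. Since nothing cancels, $P=1$, and the width is at most $(1/\delta+2)N_\delta$. ∎

## 5. Signed Targets and Exact Fits

For signed targets, known covering arguments already match the exponential dependence on $r$ in Theorem 2. The proofs for this section are in Appendix B.

**Proposition 2 (Covering bounds).** *Every matrix of rank at most $r$ has a $(1,\varepsilon)$-fit of width at most $(3/\varepsilon)^r$, for $0<\varepsilon<1$. For $T\ge3$, it has a $(T,0)$-fit of width at most $2T^{4\lceil4r/T^2\rceil}$. Both can be chosen with $W\ge0$.*

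We can now answer the question for the regularized training problem
$$\min_{V,W}\ \mathcal F(V,W)=\sum_{j=1}^m\|h_{V,W}(e_j)-Me_j\|_1+\lambda P(V,W),\qquad0<\lambda<1 .$$

**Corollary 1 (Width for training).** *The minimum of $\mathcal F$ over all widths is $\lambda\|M\|_1$. Fix $\lambda$ and a sufficiently small $\tau>0$. The worst-case width needed to reach $\mathcal F\le(\lambda+\tau)\|M\|_1$ is $\exp(\Theta(r))$ over matrices of rank at most $r$, and $\exp(\Theta(\sqrt r))$ over the nonnegative ones.*

The errors in (4) have low rank, so they can be corrected exactly at a small cost in 1-path-norm.

**Corollary 2 (Exact fits).** *For fixed $0<\varepsilon<1$, every nonnegative matrix of rank $r\ge2$ has a $(1+\varepsilon,0)$-fit of width $\exp(O(r^{2/3}\log r))$.*

## 6. Related Work

Path-norms were introduced by Neyshabur et al. (2015). Bach et al. (2008) studied factorization penalties with an unrestricted number of terms, where the $\ell_1$–$\ell_1$ penalty becomes $\|M\|_1$. Width bounds for path-norm minimizers are usually given in terms of the number of samples (see Nakhleh and Nowak, 2025).

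A $(1,0)$-fit of a nonnegative matrix amounts to a nonnegative factorization. Nonnegative rank is unbounded already at rank three (Fiorini et al., 2012), so some slack is necessary in Theorem 1 and Corollary 2.

The closest results to Theorem 1 concern the log-rank conjecture. Lovett (2016) partitioned every Boolean matrix of rank $r$ into $\exp(O(\sqrt r\log r))$ constant rectangles, and Sudakov and Tomon (2023) removed the logarithm. For real matrices, Barak et al. (2017) and Hunter et al. (2024) find a single structured reweighting or submatrix at a square-root cost, under various hypotheses.

The passage from one rectangle to a partition is due to Nisan and Wigderson (1995). It uses a drop in rank, which requires an exactly constant rectangle. Lemma 3 adapts their idea that one of the two sides must make progress, with the nuclear norm in place of the rank. An additive decrease of the analogous Fourier norm was used for Boolean functions by Tsang et al. (2013).

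Theorem 2 is closer to existing work. Its examples come from the gap-Hamming and gap-orthogonality problems (Chakrabarti and Regev, 2012; Sherstov, 2012). Robust nonnegative-rank bounds of order $\exp(\Omega(\sqrt r))$ are known from unique disjointness (Braun and Pokutta, 2013). Our proof also handles signed factors. It follows the change-of-density approach to factorization lower bounds of Figiel et al. (1988), and we claim no novelty for that technique. The second part of Proposition 2 is the argument of Barvinok (2014).

## 7. Future Work: Exact Fits and Computation

For exact fits of nonnegative targets with nearly minimal 1-path-norm, the logarithm of the worst-case width lies between $\Omega(\sqrt r)$ and $O(r^{2/3}\log r)$. We have not closed this gap, nor determined the best dependence on $\varepsilon$ in Theorem 1.

Algorithm 1 is an existence proof. Its constants are large, and Lemma 2 uses global minimizers of a nonconvex problem. It is open whether proximal-gradient training finds comparable networks at width $\exp(O(\sqrt r))$.

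## Appendix A. Proof of Theorem 2

Index rows and columns by $\{-1,1\}^d$. In this appendix all norms use the uniform probability measure, which does not affect Definition 1. We use the following tensorized two-point inequality.

**Lemma 5 (Beckner, 1975).** *Let $0<\rho\le1$, $q=1+\rho^2$ and $q'=q/(q-1)$. The operator with kernel*
$$G(x,y)=\prod_{l=1}^d(1+\mathrm i\rho\,x_ly_l)$$
*is a contraction from $L_q$ to $L_{q'}$. In particular, $|\mathbb E[v(x)G(x,y)w(y)]|\le\|v\|_q\|w\|_q$.*

Put $z=\langle x,y\rangle/\sqrt d$, and let $M$ be $z$ or $z^2$. In both cases $\|M\|_1\le1$, and all rows and columns have the same $L_1$-norm. Fix $0<\xi\le\sqrt d$, and set $\rho=\xi/\sqrt d$ and $\varepsilon=e^{-\xi^2/2}/3$. Then
$$|G|=(1+\rho^2)^{d/2}\le1/(3\varepsilon).$$

By (1), a $(T,\varepsilon)$-fit of width $n$ gives a matrix $\sum_{i\le n}v_i(x)u_i(y)$ within $L_1$-distance $\varepsilon$ of $M$, with $\sum_i\|v_i\|_1\|u_i\|_1\le T$.

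Call a row $x$ bad if $|v_i(x)|>(n/\varepsilon)\|v_i\|_1$ for some $i$, and define bad columns likewise. At most an $\varepsilon$ fraction of each are bad. Let $v_i',u_i'$ be the factors set to zero on all bad rows and columns. The error is now at most $3\varepsilon$. Moreover,
$$\|v_i'\|_q\le\|v_i'\|_\infty^{1-1/q}\|v_i'\|_1^{1/q}\le(n/\varepsilon)^{\rho^2}\|v_i\|_1,$$
and the same holds for $u_i'$. Lemma 5 gives
$$|\mathbb E[GM]|\le1+T\,(n/\varepsilon)^{2\xi^2/d}.\tag{5}$$

For part 1, take $M=z^2$, $d=\lceil\sqrt r\rceil$ and $\xi^2=6T$. The rank is at most $1+\binom d2\le r$. Expanding gives $\mathbb E[Gz^2]=1-(d-1)\rho^2$, whose absolute value is at least $6T-2$.

For part 2, take $M=z$, $d=r$ and $\xi=4T$. The rank is $r$, and $|\mathbb E[Gz]|=\rho\sqrt d=4T$.

In both cases the left side of (5) is at least $1+3T$. Hence $(n/\varepsilon)^{2\xi^2/d}\ge3$, and
$$n\ge\varepsilon\exp\big(d/(2\xi^2)\big).$$
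If the chosen $\xi$ exceeds $\sqrt d$, this bound is below one and holds trivially. ∎

## Appendix B. Proofs for Section 5

**Proof of Proposition 2.** Let $\mathcal B$ be the $\ell_1$ unit ball of the column space of $M$. Its unit sphere has an $\varepsilon$-net of size at most $(3/\varepsilon)^r$. Use the net points as the vectors $v_i$, and connect input $j$, with weight $\|Me_j\|_1$, to the point nearest to its normalized column. This is a $(1,\varepsilon)$-fit.

For the second claim, let $k=\lceil4r/T^2\rceil$. The tensors $u^{\otimes k}$, $u\in\mathcal B$, span a space of dimension
$$\Delta\le\binom{r+k}{k}\le\big(e(1+r/k)\big)^k\le T^{2k},$$
where the last step uses $T\ge3$. Apply John's theorem to their symmetric convex hull. It gives at most $\Delta^2$ points $u_i\in\mathcal B$ such that every linear functional $\Lambda$ satisfies
$$\max_{u\in\mathcal B}|\Lambda(u^{\otimes k})|\le\sqrt\Delta\,\max_i|\Lambda(u_i^{\otimes k})| .$$
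Taking $\Lambda=\zeta^{\otimes k}$ gives $\max_{u\in\mathcal B}|\langle\zeta,u\rangle|\le T\max_i|\langle\zeta,u_i\rangle|$ for every $\zeta$. Hence $\mathcal B\subseteq T\operatorname{conv}\{\pm u_i\}$. Each column $Me_j$ is therefore a nonnegative combination of the $\pm u_i$ with total weight at most $T\|Me_j\|_1$. This is the required $(T,0)$-fit. ∎

**Proof of Corollary 1.** By (1) and the triangle inequality,
$$\mathcal F\ge\lambda\|M\|_1+(1-\lambda)\|M-\hat M\|_1 .$$
One neuron per input attains $\lambda\|M\|_1$. Every $(1,\tau)$-fit has $\mathcal F\le(\lambda+\tau)\|M\|_1$, so Theorem 1 and Proposition 2 give the upper bounds. Conversely, a network with $\mathcal F\le(\lambda+\tau)\|M\|_1$ is a $(1+\tau/\lambda,\ \tau/(1-\lambda))$-fit. For small $\tau$, Theorem 2 with $T=2$ gives the lower bounds. ∎

**Proof of Corollary 2.** Assume $\|M\|_1=1$, and use the decomposition (4) with $T=3r^{1/6}$ and $\delta=\varepsilon/(10T)$. Represent $\sum_c\hat M_c$ by its nonnegative terms, with 1-path-norm at most $1+5\delta$. Each error $M_c-\hat M_c$ has rank at most $r+1/\delta+2=O_\varepsilon(r)$. Add a $(T,0)$-fit of each error from Proposition 2.

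The resulting network fits $M$ exactly and has $P\le1+5\delta+5\delta T\le1+\varepsilon$. The logarithm of its width is
$$\ln N_\delta+O_\varepsilon\big(\lceil r/T^2\rceil\log T\big)=O_\varepsilon(r^{2/3}\log r).\qquad∎$$
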